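# On the spectrum of the Temporal Difference operator: a short proof of the spiked Marchenko-Pastur law

Claude

*Autonomous unpublished manuscript*

## Abstract

The speed of linear Temporal Difference (TD) learning depends on the eigenvalues of one non-symmetric matrix. For random features and a well-connected chain, Thomas (2022) found that these eigenvalues follow the Marchenko-Pastur law, and that one of them leaves the bulk when the model is sufficiently overparameterized. We give a short proof of this result that does not call on the theory of deterministic equivalents. It uses one determinant identity and one estimate, proved here in full, on how a resolvent acts on the constant vector. The convergence is almost sure and needs only four moments.

## 1 Introduction

A perturbation of rank one can pull an eigenvalue out of the bulk of a large random matrix (Baik et al., 2005; Baik & Silverstein, 2006). Thomas (2022, Proposition 3.2) identified this phase transition in reinforcement learning. With discount factor $\gamma$ and $\rho$ parameters per state-action pair, the smallest non-zero eigenvalue of the TD operator tends to $(1-\gamma)(\rho-1/\gamma)$ when $\rho\gamma^2\ge1$.

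The original proof, adapted from Couillet & Liao (2022), makes two passes. The first treats a transition matrix of rank one. It inverts the perturbation, factors a determinant, quotes the deterministic equivalent of the resolvent (also called the isotropic Marchenko-Pastur law), and solves an equation for the Stieltjes transform. The second repeats the computation with an error term. The probabilistic work lies in the quoted theorem. That theorem concerns test vectors of bounded norm, while here the product of their norms may diverge. The closest general result we know, for non-symmetric perturbations, assumes bounded rank, bounded norm, square features and all moments (O'Rourke & Wood, 2017, Theorem 2.11).

We simplify the argument in three ways. **1)** The error in the rank one approximation annihilates the constant vector, so it can be placed inside the resolvent, and one pass suffices. **2)** We then need the resolvent on that vector only, and a direct estimate replaces the deterministic equivalent. **3)** The threshold, the location and the uniqueness of the spike are read off together from one conformal map. From random matrix theory we quote only the limiting law and the spectral edges of an unperturbed Wishart matrix, both of which the original proof also uses.

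## 2 Background

### 2.1 Value estimation

**The TD operator:** Let $\mathbf P$ be the transition matrix on $n$ state-action pairs, $\Phi\in\mathbb R^{n\times p}$ the feature matrix, and $\gamma\in[0,1)$. Under uniform sampling, the expected TD(0) update is governed by

$$\mathbf M=\tfrac1n\Phi^\top(\mathbf I-\gamma\mathbf P)\Phi .$$

**Random features:** We take $\Phi$ to be the upper-left corner of an infinite array of real i.i.d. variables with mean $0$, variance $1$ and finite fourth moment. Limits are taken as $n\to\infty$ with $p/n\to\rho\in(0,\infty)$. We write

$$\mathbf Y=\Phi/\sqrt n,\qquad \mathbf W=\mathbf Y\mathbf Y^\top,\qquad \mathbf e=\mathbf 1_n/\sqrt n .$$

The Euclidean and operator norms are denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_F$.

### 2.2 Random Matrix Theory

Let $\lambda_\pm=(1\pm\sqrt\rho)^2$ and $S=[\lambda_-,\lambda_+]$.

**The bulk** (Marčenko & Pastur, 1967; Bai & Silverstein, 2010, Chapter 3)**:** Almost surely, the empirical spectral distribution of $\mathbf Y^\top\mathbf Y$ converges to the Marchenko-Pastur (MP) law with parameter $\rho$, whose continuous part has support $S$. For $z\notin\mathbb R$, almost surely $\frac1n\operatorname{tr}(\mathbf W-z)^{-1}\to m(z)$. Here $m$ is the Stieltjes transform of a compactly supported probability measure, and

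$$\frac1m=\frac{\rho}{1+m}-z. \tag{1}$$

**The edges** (Bai & Yin, 1993)**:** Almost surely, the $\min(n,p)$ largest eigenvalues of $\mathbf W$ lie in $[\lambda_--o(1),\lambda_++o(1)]$. In particular $\|\mathbf Y\|=O(1)$.

**A change of variable:** The Joukowski map

$$J(t)=(1-t)(\rho-1/t)=1+\rho-\sqrt\rho\,\Big(\sqrt\rho\,t+\frac1{\sqrt\rho\,t}\Big)$$

sends $\{|t|>\rho^{-1/2}\}$ conformally onto $\mathbb C\setminus S$. Let $t(z)$ be its inverse. By (1), $r=1+zm$ equals $\rho m/(1+m)$, so $J(1/r)=\frac{zm}{r}\cdot\frac{\rho}{1+m}=z$. Since $r\to0$ as $z\to\infty$, we have $1/r=t(z)$ for large $z$. By analytic continuation,

$$1+z\,m(z)=1/t(z)\qquad(z\notin\mathbb R). \tag{2}$$

### 2.3 Two inequalities

**Kahan's inequality** (Kahan, 1975)**:** If $\mathbf A$ is Hermitian and $\mathbf E$ is arbitrary, the eigenvalues can be ordered so that $\sum_i|\lambda_i(\mathbf A+\mathbf E)-\lambda_i(\mathbf A)|^2\le2\|\mathbf E\|_F^2$.

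**Rosenthal's inequality** (Hall & Heyde, 1980, Theorem 2.12)**:** Let $\Delta_j$ be martingale differences, and let $\mathbb E_j$ denote the conditional expectations of the filtration. For $q\ge2$,

$$\mathbb E\Big|\sum_j\Delta_j\Big|^q\le C_q\,\mathbb E\Big(\sum_j\mathbb E_{j-1}|\Delta_j|^2\Big)^{q/2}+C_q\sum_j\mathbb E|\Delta_j|^q .$$

## 3 Spectrum of TD: from the constant vector to the spike

### 3.1 The model for the transition matrix

We assume that $\mathbf P$ is a Markov transition matrix independent of $\Phi$, and that

$$\mathbf P=\mathbf 1_n\mathbf d^\top+\mathbf X,\qquad\|\mathbf X\|\to0,\qquad\|\mathbf d\|=O(n^{-a}) \tag{3}$$

for a probability vector $\mathbf d$ and some $a>0$. If $\mathbf P$ is random, we ask that (3) hold almost surely and we condition on it. Since the rows of $\mathbf P$ sum to one, $\mathbf X\mathbf e=0$.

This contains the setting of Thomas (2022). The first two conditions are Equation (5) of that paper. Its hypothesis $n\|\mathbf d\|_\infty=o(\sqrt{n\mu})$ (Proposition 3.1 there), where $\mu\le1$ is the edge probability, gives $\|\mathbf d\|^2\le\|\mathbf d\|_\infty=o(n^{-1/2})$. So the third condition holds with $a=1/4$.

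Appendix A.3 also covers that paper's informal expression for $\mathbf P$, whose rows sum to one only approximately. It then shows that the result is false if no condition is put on $\mathbf d$.

### 3.2 Spiked Wishart model

The eigenvalues of $\mathbf M$ may be complex, so we let $\lambda^+_{\min}$ be a non-zero eigenvalue of least real part. Choosing least modulus gives the same limits.

**Proposition 3.1** (Spiked MP; Thomas, 2022)**.** *Under (3), the following hold almost surely.*

*(i) The empirical spectral distribution of $\mathbf M$ converges to the MP law with parameter $\rho$.*

*(ii) If $\rho\gamma^2\le1$, all non-zero eigenvalues are within $o(1)$ of $S$, and $\lambda^+_{\min}\to\lambda_-$.*

*(iii) If $\rho\gamma^2>1$, all non-zero eigenvalues but one are within $o(1)$ of $S$. For large $n$ the remaining one is real and simple, and it tends to $J(\gamma)\in(0,\lambda_-)$.*

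*In particular, whenever $\rho\gamma^2\ge1$,*

$$\boxed{\lambda^+_{\min}\xrightarrow{a.s.}(1-\gamma)\big(\rho-\tfrac1\gamma\big)}$$

The proof, in Appendix A.2, shows that the eigenvalues away from the bulk are the zeros of a function tending to $1-\gamma/t(z)$. This limit has a zero exactly when $\gamma$ lies in the range of $t$, that is, when $\gamma>\rho^{-1/2}$. Reducing outliers to the zeros of a determinant is standard (Benaych-Georges & Nadakuditi, 2011; Tao, 2013). The use of Kahan's inequality for (i) follows O'Rourke & Wood (2017, Theorem 2.6).

### 3.3 The resolvent on the constant vector

**Lemma 3.1.** *Let $\mathbf B$ be deterministic real $n\times n$ matrices with $\mathbf B\mathbf e=\mathbf e$ and $\|\mathbf B-\mathbf I\|\to0$. Fix $z\notin\mathbb R$ and let $\mathbf G=(\mathbf W-z\mathbf B)^{-1}$. There are numbers $m_n\to m(z)$ such that, for every $\varepsilon>0$ and every deterministic sequence of unit vectors $\mathbf u$, almost surely*

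$$\mathbf u^\top(\mathbf G\mathbf e-m_n\mathbf e)=O(n^{-1/2+\varepsilon}).$$

We use the classical method of removing one column and forming a martingale, as in Bai et al. (2007, Theorem 1). That theorem treats symmetric matrices and gives no rate. Rates in the symmetric case are known with all moments (Bloemendal et al., 2014), and in probability with four moments (Stark & Dörnemann, 2026). Our addition is the last step of the proof. Because every coordinate of $\mathbf e$ is $n^{-1/2}$, two applications of Rosenthal's inequality bound a high moment by a small multiple of itself plus an acceptable error.

## 4 Conclusion

The phase transition of the TD operator follows from the identity $\mathbf P\mathbf 1_n=\mathbf 1_n$ and an estimate of the resolvent on $\mathbf 1_n$. The same argument covers the critical case $\rho\gamma^2=1$ and excludes any other outlier. It does not address non-uniform sampling, for which Thomas (2022) proposes an approximation.

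# A Appendix: Proofs

Throughout, $n$ is large and $C$ denotes a constant that does not depend on $n$ or on the unit vectors involved.

## A.1 The resolvent on the constant vector

*Proof of Lemma 3.1.*

**Deterministic bounds.** Since $z\notin\mathbb R$, there is $c>0$ such that $|\alpha-z\alpha'|\ge2c(\alpha+\alpha')$ for all $\alpha,\alpha'\ge0$. Once $|z|\,\|\mathbf B-\mathbf I\|\le c$, we get

$$|\mathbf x^*(\mathbf W-z\mathbf B)\mathbf x|\ge c\,(\mathbf x^*\mathbf W\mathbf x+\|\mathbf x\|^2)\qquad(\mathbf x\in\mathbb C^n).$$

Thus $\|\mathbf G\|\le1/c$ for every real matrix $\mathbf Y$. If $\mathbf y$ is a column of $\mathbf Y$, the choice $\mathbf x=\mathbf G\mathbf y$ gives $|\mathbf y^\top\mathbf x|\ge c(|\mathbf y^\top\mathbf x|^2+\|\mathbf x\|^2)$. Hence $|\mathbf y^\top\mathbf G\mathbf y|$ and $\|\mathbf G\mathbf y\|$ are also at most $1/c$.

Let $\mathbf H=(\mathbf W-\mathbf y\mathbf y^\top-z\mathbf B)^{-1}$, which is independent of $\mathbf y$ and has norm at most $1/c$. Let $\kappa=1-\mathbf y^\top\mathbf G\mathbf y$, so $|\kappa|\le C$. The resolvent identity gives

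$$\mathbf H-\mathbf G=\mathbf G\mathbf y\mathbf y^\top\mathbf H,\qquad\mathbf G\mathbf y=\kappa\mathbf H\mathbf y,\qquad\kappa\,(1+\mathbf y^\top\mathbf H\mathbf y)=1. \tag{4}$$

**Truncation.** The fourth moment gives $\sum_k4^k\,\mathbb P(|\Phi_{11}|>2^{k/2})<\infty$. By Borel-Cantelli over the ranges $2^k\le n<2^{k+1}$, almost surely all entries of $\Phi$ are eventually at most $\sqrt n$ in modulus.

The variable $\Phi_{ij}1_{\{|\Phi_{ij}|\le\sqrt n\}}$ has mean $O(n^{-3/2})$ and variance $1-O(1/n)$. Replacing each entry by this variable, centered and normalized, therefore changes $\mathbf Y$ by $O(1/n)$ in norm, almost surely. The same is then true of $\mathbf W$ and $\mathbf G$, so we may make this replacement.

The entries of $\mathbf Y$ are now bounded, i.i.d. and centered, with variance $1/n$. They satisfy $\mathbb EY_{11}^4=O(n^{-2})$ and, by dominated convergence, $\mathbb E|Y_{11}|^q=o(n^{-2})$ for each $q>4$.

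**Two uses of Rosenthal's inequality.** First, for deterministic $\mathbf x\in\mathbb C^n$,

$$\mathbb E|\mathbf y^\top\mathbf x|^q\le Cn^{-q/2}\|\mathbf x\|^q+C\,\mathbb E|Y_{11}|^q\sum_i|x_i|^q. \tag{5}$$

Let $\mathbf u,\mathbf v\in\mathbb C^n$ be deterministic unit vectors, and let $\mathbb E_{\mathbf y}$ integrate over $\mathbf y$ alone. By (4), Cauchy-Schwarz and (5) with $q=4$,

$$\mathbb E_{\mathbf y}|\mathbf u^\top\mathbf H\mathbf y\mathbf y^\top\mathbf v|^2\le Cn^{-2},\qquad\mathbb E_{\mathbf y}|\mathbf u^\top(\mathbf G-\mathbf H)\mathbf v|^2\le Cn^{-2}. \tag{6}$$

Second, let $\mathbb E_j$ condition on the first $j$ columns, and let $\mathbf H_j$ be the matrix $\mathbf H$ for column $j$. Then $\mathbf G-\mathbb E\mathbf G=\sum_j(\mathbb E_j-\mathbb E_{j-1})(\mathbf G-\mathbf H_j)$. The conditional variances are bounded by (6), so for $q\ge2$,

$$\mathbb E|\mathbf u^\top(\mathbf G-\mathbb E\mathbf G)\mathbf v|^q\le Cn^{-q/2}+Cn\,\mathbb E|\mathbf u^\top(\mathbf G-\mathbf H)\mathbf v|^q. \tag{7}$$

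**The mean.** Let $\tau=\frac1n\mathbb E\operatorname{tr}\mathbf G$. Since $\|\mathbf G-(\mathbf W-z)^{-1}\|\le C\|\mathbf B-\mathbf I\|$, the MP theorem and bounded convergence give $\tau\to m(z)$. As $m(z)$ is not real, $1+\tau$ stays away from $0$. Write

$$\mathbf y^\top\mathbf H\mathbf y-\tau=\big(\mathbf y^\top\mathbf H\mathbf y-\tfrac1n\operatorname{tr}\mathbf H\big)+\tfrac1n\operatorname{tr}(\mathbf H-\mathbf G)+\tfrac1n\operatorname{tr}(\mathbf G-\mathbb E\mathbf G).$$

Each term has second moment $O(1/n)$. For the first, expanding the square gives the bound $Cn^{-2}\,\mathbb E\|\mathbf H\|_F^2$. For the other two, apply (6) and (7), with $q=2$, to the diagonal entries. By (4), the difference $\kappa-\frac1{1+\tau}=\frac{\kappa}{1+\tau}(\tau-\mathbf y^\top\mathbf H\mathbf y)$ also has second moment $O(1/n)$.

Because $\mathbf B\mathbf e=\mathbf e$, we have

$$\mathbf G\mathbf W\mathbf e=\mathbf e+z\,\mathbf G\mathbf e. \tag{8}$$

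Take expectations, and expand $\mathbf W$ over its $p$ identically distributed columns:

$$\mathbf e+z\,\mathbb E\mathbf G\mathbf e=p\,\mathbb E[\kappa\,\mathbf H\mathbf y\mathbf y^\top\mathbf e]=\frac{p/n}{1+\tau}\,\mathbb E\mathbf H\mathbf e+O(n^{-1/2})=\frac{p/n}{1+\tau}\,\mathbb E\mathbf G\mathbf e+O(n^{-1/2}).$$

The errors are in Euclidean norm, as one sees by pairing with a unit vector and using Cauchy-Schwarz and (6). Define $m_n$ by $1/m_n=\frac{p/n}{1+\tau}-z$. Then $m_n\to m(z)$ by (1), and

$$\|\mathbb E\mathbf G\mathbf e-m_n\mathbf e\|=O(n^{-1/2}). \tag{9}$$

**High moments.** Fix $q>4$ and let $\beta=\mathbb E|\mathbf y^\top\mathbf H\mathbf e|^q$, which is finite. By (4), $\|(\mathbf G-\mathbf H)\mathbf e\|\le C|\mathbf y^\top\mathbf H\mathbf e|$. So (7) and (9) give

$$\mathbb E|\mathbf u^\top(\mathbf G\mathbf e-m_n\mathbf e)|^q\le C(n^{-q/2}+n\beta). \tag{10}$$

Apply (10) to the coordinate vectors. The coordinates of $\mathbf e$ equal $n^{-1/2}$, so every coordinate of $\mathbf G\mathbf e$, and hence of $\mathbf H\mathbf e$, has $q$-th moment at most $C(n^{-q/2}+n\beta)$. Now use (5), conditionally on $\mathbf H$, with $\mathbf x=\mathbf H\mathbf e$:

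$$\beta\le Cn^{-q/2}+o(n^{-2})\cdot n\,(n^{-q/2}+n\beta)=O(n^{-q/2})+o(1)\,\beta .$$

Hence $\beta=O(n^{-q/2})$. By (10) and Markov's inequality,

$$\mathbb P\big(|\mathbf u^\top(\mathbf G\mathbf e-m_n\mathbf e)|>n^{-1/2+\varepsilon}\big)\le Cn^{1-q\varepsilon}.$$

This is summable for large $q$, and Borel-Cantelli concludes. $\square$

## A.2 Spiked Marchenko-Pastur distribution

*Proof of Proposition 3.1.*

**The bulk.** By (3),

$$\|\mathbf M-\mathbf Y^\top\mathbf Y\|_F\le\|\mathbf Y\|^2\|\mathbf P\|_F\le\|\mathbf Y\|^2\sqrt n\,(\|\mathbf d\|+\|\mathbf X\|)=o(\sqrt n).$$

By Kahan's inequality, the two spectra can be matched with mean square distance $o(1)$. The MP theorem gives (i).

**The determinant.** Let $\mathbf K=\mathbf I-\gamma\mathbf X$, so that $\mathbf I-\gamma\mathbf P=\mathbf K-\gamma\mathbf 1_n\mathbf d^\top$ and $\mathbf K\mathbf e=\mathbf e$. To discard the trivial zero eigenvalues, we work in dimension $\min(n,p)$:

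$$\begin{array}{llll}
p\le n:&\mathbf T=\mathbf M,&\mathbf T_0=\mathbf Y^\top\mathbf K\mathbf Y,&\mathbf h(z)=\mathbf Y(\mathbf T_0-z)^{-1}\mathbf Y^\top\mathbf e,\\[2pt]
p>n:&\mathbf T=\mathbf W(\mathbf I-\gamma\mathbf P),&\mathbf T_0=\mathbf W\mathbf K,&\mathbf h(z)=(\mathbf T_0-z)^{-1}\mathbf W\mathbf e.
\end{array}$$

In both cases $\mathbf T$ has the same non-zero eigenvalues as $\mathbf M$, with multiplicities, and $(\mathbf W\mathbf K-z)\mathbf h=\mathbf W\mathbf e$.

For $\delta>0$, let $\Omega_\delta=\{z:\operatorname{dist}(z,S)>\delta\}$. By Bai-Yin, $\mathbf T_0$ is within $o(1)$ in norm of a symmetric matrix with spectrum in $S$. So almost surely, for every $\delta$ and all large $n$, we have $\|(\mathbf T_0-z)^{-1}\|\le2/\operatorname{dist}(z,S)$ on $\Omega_\delta$. On that set $\mathbf h$ is holomorphic, is bounded uniformly in $n$, and vanishes at infinity. Since $\mathbf T-\mathbf T_0$ has rank at most one,

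$$\det(\mathbf T-z)=\det(\mathbf T_0-z)\,\big(1-\gamma F(z)\big),\qquad F(z)=\sqrt n\,\mathbf d^\top\mathbf h(z). \tag{11}$$

The eigenvalues of $\mathbf T$ in $\Omega_\delta$ are therefore the zeros of $1-\gamma F$.

**The limit of $F$.** Write $\sqrt n\,\mathbf d=\mathbf e+\mathbf w$. Then $\mathbf w\perp\mathbf e$, $\|\mathbf w\|=O(n^{1/2-a})$ and $F=\mathbf e^\top\mathbf h+\mathbf w^\top\mathbf h$.

Fix $z\notin\mathbb R$ and take $\mathbf B=\mathbf K^{-1}$ in Lemma 3.1. By (8), $\mathbf h=\mathbf B\mathbf G\mathbf W\mathbf e=\mathbf e+z\mathbf B\mathbf G\mathbf e$. Apply the lemma in the directions of $\mathbf B^\top\mathbf e$ and $\mathbf B^\top\mathbf w$, whose inner products with $\mathbf e$ are $1$ and $0$. Taking $\varepsilon$ small and using (2), we obtain almost surely

$$\mathbf e^\top\mathbf h(z)\to1/t(z),\qquad n^{a/2}\,\mathbf w^\top\mathbf h(z)\to0 .$$

By Fubini, almost surely these limits hold for Lebesgue-almost every $z$.

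A classical subharmonicity argument makes the convergence uniform. The functions

$$|\mathbf e^\top\mathbf h-1/t|\qquad\text{and}\qquad\frac{\log^+|n^{a/2}\,\mathbf w^\top\mathbf h|}{\log n}$$

are non-negative, subharmonic and uniformly bounded on each $\Omega_\delta$, and they tend to $0$ almost everywhere. Their integrals over bounded subsets of $\Omega_\delta$ thus tend to $0$. At a point of $\Omega_{2\delta}$, each is at most its average over the disc of radius $\delta$. So both tend to $0$ uniformly on compact subsets of $\mathbb C\setminus S$. For the second function, this gives $|\mathbf w^\top\mathbf h|\le n^{-a/2+o(1)}$.

Hence $F\to1/t$ on compact subsets, uniformly. Both $F$ and $1/t$ vanish at infinity, so the maximum principle extends this outside a large disc. Almost surely,

$$\boxed{1-\gamma F(z)\longrightarrow1-\frac{\gamma}{t(z)}\quad\text{uniformly on every }\Omega_\delta .}$$

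**The zeros.** The limit tends to $1$ at infinity, and $t$ is a conformal bijection from $\mathbb C\setminus S$ onto $\{|t|>\rho^{-1/2}\}$.

If $\rho\gamma^2\le1$, the limit is bounded away from $0$ on each $\Omega_\delta$, so $\mathbf T$ eventually has no eigenvalue there. By (i), every interior point of $S$ is approached by non-zero eigenvalues. Thus $\lambda^+_{\min}\to\lambda_-$, which proves (ii).

If $\rho\gamma^2>1$, the limit has exactly one zero, at $J(\gamma)$, and it is simple. By Hurwitz's theorem, for each small $\delta$ the matrix $\mathbf T$ eventually has exactly one eigenvalue in $\Omega_\delta$, counted with multiplicity, and it tends to $J(\gamma)$. It is real, because its conjugate is also an eigenvalue in $\Omega_\delta$. We have $J(\gamma)>0$ since $\rho>1/\gamma$. Finally, the identity

$$\lambda_--J(\gamma)=(\gamma\sqrt\rho-1)^2/\gamma$$

gives $J(\gamma)<\lambda_-$, which proves (iii). It also gives $J(\gamma)=\lambda_-$ when $\rho\gamma^2=1$, so the critical case follows from (ii). $\square$

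## A.3 Scope of the assumptions

These two remarks are not used in the proof above.

**Approximate row sums.** *Proposition 3.1 holds for any real $\mathbf P$, independent of $\Phi$, that satisfies (3) and $\|\mathbf d\|\,\|\mathbf X\mathbf 1_n\|\to0$.*

Part (i) and the identity (11) do not use $\mathbf X\mathbf e=0$. Replacing $\mathbf X$ by $\mathbf X(\mathbf I-\mathbf e\mathbf e^\top)$ restores that property. By the resolvent identity, this changes $F$ on $\Omega_\delta$ by $O(\sqrt n\,\|\mathbf d\|\,\|\mathbf X\mathbf e\|)=o(1)$, so $F$ has the same limit.

The informal model of Thomas (2022) has $\mathbf X=\mathbf Z\operatorname{diag}(\mathbf d)$, where $\mathbf Z$ is a rescaled Wigner-type matrix. There, $\|\mathbf X\|\to0$ is obtained from $\|\mathbf Z\|\,\|\mathbf d\|_\infty\to0$. The same bound gives $\|\mathbf d\|\,\|\mathbf X\mathbf 1_n\|\le\|\mathbf Z\|\,\|\mathbf d\|^2\le\|\mathbf Z\|\,\|\mathbf d\|_\infty\to0$.

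**Some condition on $\mathbf d$ is necessary.** Take Gaussian features, $\gamma>0$, $\mathbf X=0$, and let $\mathbf d$ be the average of a point mass and the uniform distribution. Then $\|\mathbf w\|^2=(n-1)/4$. Also $\mathbf h(-1)=f(\mathbf W)\mathbf e$ with $f(x)=x/(x+1)$, so $\mathbf e^\top\mathbf h(-1)\ge0$.

By orthogonal invariance, the component of $\mathbf h(-1)$ orthogonal to $\mathbf e$ has a uniformly distributed direction. Its squared length is $\mathbf e^\top f(\mathbf W)^2\mathbf e-(\mathbf e^\top f(\mathbf W)\mathbf e)^2$, whose law is unchanged if $\mathbf e$ is replaced by an independent uniform unit vector. This squared length therefore tends in probability to the variance of $f$ under the limiting spectral law of $\mathbf W$, which is positive.

It follows that $\mathbf w^\top\mathbf h(-1)$ converges in law to a non-degenerate Gaussian. So $1-\gamma F(-1)<0$ with probability bounded away from zero. Since $1-\gamma F(x)\to1$ as $x\to-\infty$, on that event (11) gives an eigenvalue of $\mathbf M$ below $-1$.
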